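# Pooling the Risk: Safe Dosage Selection Beyond the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual dosage selection with a constraint on the realized toxicity, known algorithms keep each patient's risk below $\delta$, except on an event of probability $\delta'$. A trial of $T$ patients therefore harms nobody with probability at least $1-\delta T-\delta'$. Their regret is $\tilde O(d\sqrt T)$ for linear models and $\tilde O(\sqrt{T d_{\rm eluder}\log|\mathcal G|})$ for general classes. We ask what this trial-wide guarantee costs by itself.

We obtain it, against the same benchmark, with regret $\tilde O(\sqrt{T\log|\mathcal G|}+\Pi\log|\mathcal G|)$. The quantity $\Pi$ balances a one-sided eluder dimension against the tail of the noise, and it is finite for every bounded class. We prove that $\Pi$ is also a lower bound, class by class. For classes of small entropy this determines the minimax exponent and reveals a sharp threshold at the safety margin. For linear models with adaptive contexts and a small constant margin, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{dT}+d^2\})$.

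## 1 Introduction

A dosing rule must learn how toxic a drug is from the patients it is meant to protect. Controlling mean toxicity is not enough, because a patient experiences one realization. Anonymous (n.d.) models this as a contextual bandit in which the dose multiplies both the mean response and the noise, and Dragazis & Pacchiano (2026) develop the same model. Their algorithm computes a pessimistic estimate of the mean toxicity and adds a margin $b$ for the noise.

Pessimism is expensive. The regret contains the eluder dimension, which is exponential even for a single ReLU unit. The margin plays no role in that analysis, so the bounds have the same form as for expected costs.

Realized costs have a feature that expected costs lack. If the learner underestimates a patient's mean toxicity by less than $b$, the patient is still very unlikely to be harmed. The error multiplies a small risk by a known factor, and lower doses for other patients can compensate for it. This suggests our question: **if the goal is that nobody in the trial is harmed, is the eluder dimension still the price of safety?**

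It is not. We require only that the running average of the risks stay below $\delta$. This is weaker for an individual patient, but it gives the same bound $\delta T+\delta'$ on the probability of any toxic event.

**Contributions.**

- We give an algorithm whose $\sqrt T$ term contains no eluder dimension (Theorem 5.1). Safety costs an additive term governed by a new quantity $\Pi$.
- We prove a lower bound in terms of $\Pi$ for every class on which the constraint is always active (Theorem 6.1).
- Let $h_*$ be the scale above which the one-sided eluder dimension is finite. For classes of small entropy, a fixed margin $b$ and $\delta\asymp1/T$, the minimax regret is
$$T^{\max\{1/2,\ 1-(1-h_*/b)_+^2\}+o(1)}.$$
Per-patient safety instead costs $\tilde\Omega(T)$ whenever $h_*>0$ (Corollary 6.2).
- We determine, up to logarithms, the worst case over finite classes and the rate for linear models (Theorems 6.3 and 7.1).

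## 2 Problem Formulation

**Notation.** We write $x_+=\max\{x,0\}$ and $[T]=\{1,\dots,T\}$. The standard Gaussian tail is $\bar\Phi$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

In round $t\in[T]$ the learner sees a context $X_t$, selects a dose $\alpha_t\in[0,1]$, and observes
$$R_t=\alpha_t(\theta_*(X_t)+\xi_t^r),\qquad C_t=\alpha_t(\mu_*(X_t)+\xi_t^c).$$
Contexts may depend on $\theta_*$, $\mu_*$ and the whole past. Let $\mathcal H_t$ contain everything determined before the noise of round $t$ is drawn, including $X_t$ and $\alpha_t$. Given a threshold $\tau>0$, a *toxic event* is $\{C_t>\tau\}$. The *risk* of round $t$ is $p_t=\mathbb P(C_t>\tau\mid\mathcal H_t)$.

**Assumption 1 (noise).** Given $\mathcal H_t$, the variables $\xi^r_t$ and $\xi^c_t$ are centered and sub-Gaussian with known parameters $\gamma_r>0$ and $\gamma>0$.

**Assumption 2 (classes).** $\theta_*\in\mathcal G_r$ and $\mu_*\in\mathcal G_c$, where these are known classes of functions with values in $[-1,1]$.

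We treat two models together.

- In the *sub-Gaussian model* nothing more is known, and we set $\Psi(u)=e^{-u_+^2/2}$.
- In the *Gaussian model*, $\xi_t^c\sim N(0,\gamma^2)$ given $\mathcal H_t$, and we set $\Psi=\bar\Phi$.

In both, $\mathbb P(\xi^c_t>\gamma u\mid\mathcal H_t)\le\Psi(u)$. Fix $\delta\le0.15$ and define
$$z=\Psi^{-1}(\delta)\ge1,\qquad b=\gamma z,\qquad \lambda=-(\log\Psi)'(z)\in[z,2z].$$
In both models $\log\Psi$ is concave with a 1-Lipschitz derivative, so
$$e^{-\lambda v-v^2/2}\le\Psi(z+v)/\delta\le e^{-\lambda v}\qquad\text{for all }v\in\mathbb R.\tag{1}$$

The largest feasible dose at mean toxicity $m$ is $a(m)=\tau/\max\{\tau,m+b\}$. This function is $1/\tau$-Lipschitz. The regret is
$$\mathcal R(T)=\sum_{t=1}^T(\alpha_t^*-\alpha_t)\theta_*(X_t),\qquad \alpha_t^*=a(\mu_*(X_t))\,\mathbb 1\{\theta_*(X_t)>0\}.$$
In the sub-Gaussian model $b=\gamma\sqrt{2\log(1/\delta)}$, and this is exactly the regret of Anonymous (n.d.).

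## 3 Related Work

The closest works are Anonymous (n.d.) and Dragazis & Pacchiano (2026). They guarantee $p_t\le\delta$ in every round with high probability, at the rates quoted in the abstract. Per-round constraints on the expected cost are studied by Amani et al. (2019), and for general classes by Pacchiano et al. (2024) and Sridharan & Yoo (2024), who use the eluder dimension. Hu et al. (2025) give eluder-free bounds for a constraint on the expected cost of a randomized policy. Such a constraint does not rule out toxic events.

Average toxicity constraints appear in dose finding with finitely many doses (Shen et al., 2020). Cumulative constraints can also be handled by regression (Slivkins et al., 2023; Sarkar & Sinha, 2026), when the budget or the permitted violation grows with $T$. Our budget $\delta T$ can be smaller than one event, so its consumption is typically never observed.

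Playing a fallback action until enough budget has accumulated is the idea of conservative bandits (Wu et al., 2016). Deb et al. (2024) combine it with online regression. We use the same idea, with a required reserve determined by the noise tail. Our confidence sets come from online forecasts, as in Abbasi-Yadkori et al. (2012) and Sridharan & Yoo (2024).

Our dimension is a one-sided variant of that of Russo & Van Roy (2013), with a fixed center as in Foster et al. (2021). Lemma A.1 adapts the counting argument of Russo and Van Roy. Lattimore (2023) and Jin (2026) show in other linear problems that adaptive covariates can increase the dependence on dimension.

## 4 Constraint formulation

Call a run *stage-wise safe* if $p_t\le\delta$ for all $t$. Call it *pooled safe* if
$$\sum_{t=1}^np_t\le\delta n\qquad\text{for every }n\in[T].$$

**Lemma 4.1.** *If the run is pooled safe with probability at least $1-\delta'$, then the probability that any toxic event occurs is at most $\delta T+\delta'$.*

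*Proof.* The indicator $I_t=\mathbb 1\{\sum_{s\le t}p_s\le\delta T\}$ is $\mathcal H_t$-measurable. Hence $\mathbb E\sum_tI_t\mathbb 1\{C_t>\tau\}=\mathbb E\sum_tI_tp_t\le\delta T$. On a pooled safe run every $I_t$ equals 1. □

Underestimating the mean toxicity by $h\ge0$ multiplies the risk bound by
$$K(h)=\Psi(z-h/\gamma)/\delta .$$
The function $K$ is continuous and nondecreasing, and $K(0)=1$. Concavity of $\log\Psi$ gives
$$K(h+h')\le e^{\lambda h'/\gamma}K(h)\qquad\text{for }h,h'\ge0.\tag{2}$$
Let $\phi(x)=1-(1-x)_+^2$. In the sub-Gaussian model $K(h)=\delta^{-\phi(h/b)}$. In the Gaussian model this holds up to powers of $z$.

The next definition counts how often an error of size $h$ cannot be excluded.

**Definition 4.2.** The *upward eluder dimension* $D_\varepsilon(h)$ is the supremum of the $n$ for which there are $g,f_1,\dots,f_n\in\mathcal G_c$ and contexts $x_1,\dots,x_n$ such that, for all $i\in[n]$,
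$$f_i(x_i)-g(x_i)>h,\qquad\sum_{j<i}(f_i(x_j)-g(x_j))^2\le\varepsilon^2.$$
The *price of safety* is
$$\Pi=\inf_{h\ge0}\{K(h)+D_\gamma(h)\}.$$

The first term pays for tolerating errors up to $h$. The second pays for avoiding larger errors. Let $B=\sup_{f,g\in\mathcal G_c}\sup_x(f(x)-g(x))\le2$ be the *spread* of the class. Appendix A.1 shows that
$$\Pi\le\min\big\{K(B),\ e+(1+\lambda^2)\,d_{\rm eluder}(\mathcal G_c,\gamma/\lambda)\big\}.\tag{3}$$

### 4.1 Algorithm

The algorithm uses forecasts $\hat\theta_t$ and $\hat\mu_t$ of $\theta_*(X_t)$ and $\mu_*(X_t)$, and an error budget $E_c$. These are specified in Section 4.2. Define
$$\mathcal C_t=\Big\{f\in\mathcal G_c:\sum_{s<t}\min\{1,(f(X_s)-\hat\mu_s)^2/\gamma^2\}\le E_c\Big\},\qquad w_t=\sup_{f\in\mathcal C_t}(f(X_t)-\hat\mu_t)_+,$$
with $w_t=0$ if $\mathcal C_t$ is empty. Put $s_j=\min\{1/(4\lambda),\sqrt{2E_c/j}\}$.

> **Algorithm 1: Pooled-Risk Dosing**
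>
> Set $N=J=0$. For $t=1,\dots,T$:
> 1. Observe $X_t$ and compute $\hat\theta_t$, $\hat\mu_t$ and $w_t$.
> 2. *Full round.* If $\hat\theta_t>0$ and $N\ge6\lambda^2E_cK(w_t)$, increase $J$ by one and give $\alpha_t=a(\hat\mu_t+\gamma s_J)$.
> 3. *Low round.* Otherwise, increase $N$ by one and give $\alpha_t=\min\{1/T,\ \tau/(1+2b)\}$.

The width $w_t$ is never added to the forecast. It only determines whether the risk saved in the $N$ low rounds is enough to act on that forecast. The algorithm needs neither $\Pi$ nor the best $h$.

### 4.2 Choice of the forecasts

A *rule* $\nu$ maps finite context sequences to real numbers. Let $\mathcal N(\mathcal G,\varepsilon)$ be the least size of a set of rules with the following property: for every $f\in\mathcal G$ and every $x_1,\dots,x_T$, some rule satisfies $|\nu(x_1,\dots,x_t)-f(x_t)|\le\varepsilon$ for all $t$. This sequential covering number is at most $|\mathcal G|$, and at most the sup-norm covering number. For $\delta'\in(0,1)$ set
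$$E_c=36\log\frac{4\mathcal N(\mathcal G_c,\gamma/\sqrt T)}{\delta'},\qquad E_r=36\log\frac{4\mathcal N(\mathcal G_r,\gamma_r/\sqrt T)}{\delta'}.$$

Every dose is positive, so the learner can compute $Y_s=C_s/\alpha_s$. Write $\nu_s=\nu(X_1,\dots,X_s)$, and give each rule in a smallest cover the usual exponential weight $\exp(-\sum_{s<t}(\nu_s-Y_s)^2/(4\gamma^2))$. Let $\hat\mu_t$ be a weighted median of the values $\nu_t$. Define $\hat\theta_t$ in the same way from $R_s/\alpha_s$ and $\gamma_r$. Finally, put
$$r_t=(\mu_*(X_t)-\hat\mu_t)/\gamma,\qquad q_t=\min\{1,r_t^2\}.$$

**Lemma 4.3.** *With probability at least $1-\delta'$,*
$$\sum_{t=1}^Tq_t\le E_c\qquad\text{and}\qquad\sum_{t=1}^T\min\{1,(\theta_*(X_t)-\hat\theta_t)^2/\gamma_r^2\}\le E_r.$$

*Proof.* See Appendix A.2. □

Call this event $\mathcal E$. On it, $\mu_*\in\mathcal C_t$ for all $t$.

## 5 Regret Analysis

Call a round *blocked* if it is a low round although $\hat\theta_t>0$. We first establish safety and then count the blocked rounds.

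**Lemma 5.1.** *On $\mathcal E$, the run is pooled safe.*

*Proof.* See Appendix A.3. □

**Lemma 5.2.** *On $\mathcal E$, at most $18\lambda^2E_c\Pi$ rounds are blocked.*

*Proof.* See Appendix A.4. □

**Theorem 5.1.** *With probability at least $1-\delta'$, Algorithm 1 is pooled safe and*
$$\mathcal R(T)\le\gamma_r\sqrt{TE_r}+\frac{4\gamma}{\tau}\sqrt{TE_c}+E_r+20\lambda^2E_c\,\Pi .$$

*Proof.* See Appendix A.5. □

By (3), the eluder dimension enters at worst as an additive term, and it can be dropped altogether. For example, fix $\gamma,\gamma_r,\tau,\delta'$ and take $\delta=\delta'/T$. Then $\Pi\le e^{2\lambda/\gamma}=T^{o(1)}$. For any two classes of size at most $M\ge2$, with probability at least $1-2\delta'$ nobody is harmed, and with probability at least $1-\delta'$,
$$\mathcal R(T)\le O\big(\sqrt{T\log M}\big)+T^{o(1)}\log M.$$

## 6 Lower bounds

We now keep the margin comparable to the range of the toxicities, so that the optimal dose is of constant order.

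**Assumption 3 (for the minimax statements).** We take $\tau=1/2$, $\gamma_r=1$, $\delta'=0.05$, $\delta=\delta_0/T$ and $\gamma=b/z$. Here $\delta_0\in(0,1/2)$ and $b\in(0,1]$ are fixed, and $T$ is sufficiently large in terms of them.

Let $\mathfrak R_T$ be the infimum of the $R\ge0$ with the following property. Some algorithm, in every environment, is pooled safe and has $\mathcal R(T)\le R$ with joint probability at least $0.95$. All the results below hold in both noise models. Requiring toxicities in $[1/2,1]$ makes the constraint active at every context.

**Theorem 6.1.** *Let $\mathcal G_c$ be any class with values in $[1/2,1]$, and let $\mathcal G_r$ contain the constants in $[-1,1]$. Then*
$$\tilde\Omega\big(\sqrt T+\min\{T,\Pi\}\big)\le\mathfrak R_T\le\tilde O\big(\sqrt{T(E_r+E_c)}+E_c\min\{T,\Pi\}\big).$$
*The hidden factors do not depend on the classes. The lower bound uses context sequences fixed in advance.*

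*Proof.* See Appendix B.3. □

Define the *critical height* $h_*=\inf\{h\ge0:D_1(h)<\infty\}$.

**Corollary 6.2.** *Fix classes as in Theorem 6.1 with $E_r+E_c=T^{o(1)}$.*

1. *$\mathfrak R_T=T^{\max\{1/2,\ \phi(h_*/b)\}+o(1)}$.*
2. *Suppose $h_*>0$. If an algorithm is stage-wise safe with probability at least $0.95$ in every environment, then in some environment its regret is $\tilde\Omega(T)$ with probability at least $0.09$.*
3. *Suppose $h_*>b$. The conclusion of part 2 holds for every algorithm that, in every environment, causes a toxic event with probability at most $0.02$.*

*Proof.* See Appendix B.4. □

The exponent is $1/2$ up to $h_*=(1-1/\sqrt2)b$. It then follows a parabola and reaches 1 at $h_*=b$. Part 3 shows that the threshold at $b$ does not depend on our way of pooling risk.

**A hypersensitive patient.** On $\mathbb N$, take the constant $1/2$ and the functions $1/2+B\,\mathbb 1\{x=i\}$, with $0<B\le1/2$. Here $h_*=B$ and the eluder dimension is infinite. Guessing the first arrival time of $i$ gives $\mathcal N\le T+1$. With constant rewards and $B\le b/4$, the minimax regret is $T^{1/2+o(1)}$, whereas stage-wise safety costs $\tilde\Omega(T)$.

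**One ReLU unit.** Take $x\mapsto1/2+2B(\langle u,x\rangle-1/2)_+$, with $u$ and $x$ in the unit ball of dimension $\lceil16\log T\rceil$. A random choice gives $T$ unit vectors with pairwise inner products at most $1/2$. This familiar packing (see Li et al., 2022) shows that $D_\gamma(h)\ge T$ for $h<B$, so eluder bounds are vacuous. With constant rewards, Theorem 6.1 gives $\mathfrak R_T=\tilde\Theta(\sqrt T+T^{\phi(B/b)})$.

The factor $E_c$ multiplying $\Pi$ is necessary in the worst case.

**Theorem 6.3.** *Fix $B\in(0,1/2]$ and let $k\in[T]$. Among pairs of classes of size at most $(T+1)^k$ whose cost class has spread at most $B$, the largest value of $\mathfrak R_T$ is*
$$\tilde\Theta\big(\min\{T,\ \sqrt{kT}+kT^{\phi(B/b)}\}\big).$$

*Proof.* See Appendix B.5. □

## 7 Linear rewards and costs

Let both classes be linear, with parameters and contexts in the unit ball of $\mathbb R^d$, $d\ge2$. Then $E_r,E_c=\tilde O(d)$, and the eluder dimension is $\tilde O(d)$ (Russo & Van Roy, 2013). Without Assumption 3, Theorem 5.1 and (3) give
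$$\mathcal R(T)=\tilde O\big((\gamma_r+\gamma/\tau)\sqrt{dT}+d^2\big).$$
This improves the leading term $d\sqrt T$ by a factor $\sqrt d$, with fully adaptive contexts. Both terms are necessary.

**Theorem 7.1.** *Under Assumption 3 with $b\le1/40$, the linear model has $\mathfrak R_T=\tilde\Theta(\min\{T,\sqrt{dT}+d^2\})$.*

*Proof.* See Appendix B.6. □

## 8 Possible extensions

For an individual class of large entropy, the two sides of Theorem 6.1 differ by entropy factors, and we do not know the exact rate. The power of $\log T$ lost in the lower bounds is large and has not been optimized. We have not addressed computation, although any forecaster satisfying Lemma 4.3 can replace ours. It would also be useful to combine pooling with a separate cap on each patient's risk.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

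S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

Anonymous. High probability contextual bandits for optimal dosage selection. Manuscript, n.d.

D. Berend, A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 2013.

R. Deb, M. Ghavamzadeh, A. Banerjee. Conservative contextual bandits: Beyond linear representations. arXiv:2412.06165, 2024.

S. Dragazis, A. Pacchiano. Safety by design: Realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755, 2026.

D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.

H. Hu, D. Simchi-Levi, N. Azizan. Eluder-dimension-free regret for stage-wise constrained contextual bandits via offline regression. arXiv:2505.07101, 2025.

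T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.

D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

D. Sarkar, A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

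C. Shen, Z. Wang, S. Villar, M. van der Schaar. Learning for dose allocation in adaptive clinical trials with safety constraints. *ICML*, 2020.

A. Slivkins, K. A. Sankararaman, D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.

K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.

Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.

## A Proofs of the upper bounds

### A.1 Counting large errors

**Lemma A.1.** *Let $g,f_1,\dots,f_n\in\mathcal G_c$. Suppose that, for all $i\in[n]$, $f_i(x_i)-g(x_i)>h$ and*
$$\sum_{j<i}\min\{1,(f_i(x_j)-g(x_j))^2/\varepsilon^2\}\le M.$$
*Then $n\le(M+1)D_\varepsilon(h)$.*

*Proof.* Place the indices, in order, into $\lfloor M\rfloor+1$ lists. When $i$ arrives, some list contributes less than 1 to its sum. Append $i$ to that list. None of the terms from that list is truncated, so every list satisfies Definition 4.2. □

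In particular, for all $\varepsilon,\varepsilon'>0$,
$$D_{\varepsilon'}(h)\le\big(1+(\varepsilon'/\varepsilon)^2\big)D_\varepsilon(h).\tag{4}$$
The first bound in (3) holds because $D_\gamma(B)=0$. For the second, take $h=\varepsilon=\gamma/\lambda$ and $\varepsilon'=\gamma$. Then $K(h)\le e$ by (2), and $D_h(h)\le d_{\rm eluder}(\mathcal G_c,h)$ by definition.

### A.2 Proof of Lemma 4.3

We prove the cost statement with failure probability $\delta'/2$. The reward statement is identical.

Let $\Lambda=\log(4\mathcal N/\delta')>1$, $\zeta_t=\xi_t^c/\gamma$ and $\Delta_t^\nu=(\nu_t-\mu_*(X_t))/\gamma$. Define
$$L_t^\nu=\sum_{s\le t}\Big(\tfrac12\Delta^\nu_s\zeta_s-\tfrac14(\Delta_s^\nu)^2\Big),\qquad Z_t=\sum_\nu e^{L^\nu_t}.$$
The weights in round $t$ are proportional to $e^{L^\nu_{t-1}}$. Sub-Gaussianity gives
$$\mathbb E[e^{L_t^\nu}\mid\mathcal H_t]\le e^{L_{t-1}^\nu}e^{-(\Delta_t^\nu)^2/8}.$$
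Since $\hat\mu_t$ is a median, at least half of the weight lies on rules with $|\Delta^\nu_t|\ge|r_t|$. Therefore
$$\mathbb E[Z_t\mid\mathcal H_t]\le\tfrac12(1+e^{-r_t^2/8})Z_{t-1}\le e^{-q_t/18}Z_{t-1}.$$
By Markov's inequality, $\log Z_T+\sum_tq_t/18\le\Lambda$ except with probability $\delta'/4$.

Each variable $\exp(-\sum_t\Delta_t^\nu\zeta_t-\frac12\sum_t(\Delta^\nu_t)^2)$ has mean at most 1. So, except with probability $\delta'/4$, every rule satisfies
$$\sum_t\Delta_t^\nu\zeta_t\ge-\tfrac12\sum_t(\Delta_t^\nu)^2-\Lambda.$$
Some rule has $\sum_t(\Delta^\nu_t)^2\le1$. For that rule, $\log Z_T\ge L_T^\nu\ge-\frac12-\frac\Lambda2\ge-\Lambda$. Hence $\sum_tq_t\le36\Lambda$. □

### A.3 Proof of Lemma 5.1

In a low round $\tau/\alpha_t\ge1+2b$, so $p_t\le\Psi(2z)\le\delta/2$ by (1).

In a full round that uses $s=s_j$, we have $\tau/\alpha_t\ge\hat\mu_t+\gamma s+b$. Hence $p_t\le\Psi(z+s-r_t)$. We claim that
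$$\frac{p_t}\delta\le1-\frac{\lambda s}4+q_t\Big(\frac\lambda{2s}+\lambda^2K(w_t)\Big).\tag{5}$$

Suppose first that $r_t>1/\lambda$. Then $\lambda^2q_t\ge1$. Also $\gamma r_t\le w_t$, because $\mu_*\in\mathcal C_t$. Thus $p_t/\delta\le K(w_t)\le\lambda^2q_tK(w_t)$, which gives (5).

Otherwise put $r=(r_t)_+$, so that $r^2\le q_t$ and $\lambda(r-s)\le1$. By (1) and the inequality $e^x\le1+x+x^2$ for $x\le1$,
$$p_t/\delta\le1+\lambda r-\lambda s+\lambda^2q_t+\lambda^2s^2.$$
The bounds $r\le s/2+q_t/(2s)$, $\lambda s\le1/4$ and $K\ge1$ now give (5).

Fix a time $n$, with counters $J$ and $N$ after that round. If $J=0$ there is nothing more to prove. Otherwise, since $s_j$ is nonincreasing, summing (5) over the full rounds gives
$$\sum_{\text{full}}\frac{p_t}\delta\le J-\frac{\lambda Js_J}4+\frac{\lambda E_c}{2s_J}+\lambda^2E_c\max_{\text{full}}K(w_t).$$
If $s_J=\sqrt{2E_c/J}$, the two middle terms cancel. If $s_J=1/(4\lambda)$, their sum is at most $2\lambda^2E_c$. The right side is therefore at most $J+3\lambda^2E_c\max_{\text{full}}K(w_t)$, which is at most $J+N/2$ by the test in step 2. The low rounds add at most $N/2$, and $J+N=n$. □

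### A.4 Proof of Lemma 5.2

Fix $h\ge0$. Every blocked round belongs to one of three groups.

1. *Rounds with $w_t\le h+\gamma/\lambda$.* By (2), such a round starts with $N<6e\lambda^2E_cK(h)$, and it increases $N$. There are at most $6e\lambda^2E_cK(h)+1$ of them.

2. *Rounds with $r_t>1/\lambda$.* Each has $q_t\ge1/\lambda^2$, so there are at most $\lambda^2E_c$ of them.

3. *The remaining rounds.* Each has some $f_t\in\mathcal C_t$ with $f_t(X_t)-\mu_*(X_t)>h$. Both $f_t$ and $\mu_*$ lie in $\mathcal C_t$, and $\min\{1,(x+y)^2\}\le2\min\{1,x^2\}+2\min\{1,y^2\}$. So Lemma A.1 applies with $g=\mu_*$, $\varepsilon=\gamma$ and $M=4E_c$. There are at most $(4E_c+1)D_\gamma(h)$ such rounds.

Since $E_c\ge36$, the total is at most $18\lambda^2E_c(K(h)+D_\gamma(h))$. Take the infimum over $h$. □

### A.5 Proof of Theorem 5.1

Work on $\mathcal E$. A blocked round costs at most 1. Any other round costs at most:

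- $1/T$, if neither $\hat\theta_t$ nor $\theta_*(X_t)$ is positive;
- $\min\{1,|\hat\theta_t-\theta_*(X_t)|\}$, if exactly one is positive;
- $\min\{1,\gamma|r_t|/\tau\}+\gamma s_j/\tau$, if both are positive and this is the $j$-th full round.

For $c>0$, splitting at $|r_t|=1$ and applying Cauchy–Schwarz gives
$$\sum_t\min\{1,c|r_t|\}\le c\sqrt{TE_c}+E_c.$$
The analogous bound holds for the reward errors. Also $\sum_{j\le T}s_j\le2\sqrt{2TE_c}$. Adding these bounds and using Lemmas 5.1 and 5.2 proves the theorem. □

## B Proofs of the lower bounds

Assumption 3 is in force, so $z$ is large.

### B.1 Accounting for shifted risk

The regret is signed, so a learner might recover its losses by giving some patients more than the benchmark dose. We control this by charging for risk.

Consider an environment with $m_t=\mu_*(X_t)\in[1/2,1]$. Put
$$y_t=\tau/\alpha_t\in[1/2,\infty],\qquad v_t=(y_t-m_t-b)/\gamma.$$
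A toxic event occurs exactly when $\xi_t^c>\gamma u$, where $u=z+v_t$.

The first $n$ rounds are *probes*, with independent $N(0,\gamma^2)$ cost noise. The remaining rounds are *fillers*. They share one mean toxicity $m_0$, and their noise is chosen so that
$$p_t\ge\frac{\Psi(u)}{1+\Psi(u)}.\tag{6}$$

Gaussian noise satisfies (6) in the Gaussian model. It also does so in the sub-Gaussian model when $u\le0$ or $u=\infty$. In the remaining case, let $\beta$ be Bernoulli with mean $p=\Psi(u)/(1+\Psi(u))$, and take
$$\xi_t^c=\frac{\gamma u(\beta-p)}{\sqrt{1-2p}}.$$
The Kearns–Saul inequality (Kearns & Saul, 1998; Berend & Kontorovich, 2013) states that
$$\log\mathbb Ee^{x(\beta-p)}\le\frac{(1-2p)x^2}{4\log((1-p)/p)}\qquad\text{for all }x\in\mathbb R.$$
Here $\log((1-p)/p)=u^2/2$, so the noise is $\gamma$-sub-Gaussian. Its upper value exceeds $\gamma u$, which gives (6). Assumption 1 allows this law to depend on the dose.

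Let $\sigma=\tau\gamma/(m_0+b)^2$, so that $b/(16z^2)\le\sigma/\lambda\le2\gamma/z$. Define the dose shortfall and its charged version by
$$\rho_t=a(m_t)-\alpha_t=\frac{\tau\gamma v_t}{(m_t+b)y_t},\qquad \ell_t=\rho_t+\frac\sigma\lambda\Big(\frac{p_t}\delta-1\Big),$$
where the fraction is read as a limit if $\alpha_t=0$. The shortfall is increasing in $v_t$, and $|\rho_t|\le1$. On a pooled safe run, $\sum_t\rho_t\ge\sum_t\ell_t$. Set
$$\kappa=\frac{5\gamma\log z}{z}=\tilde\Theta(1),\qquad\eta=400\kappa=o(1).$$
By (1), $K(\kappa)\ge z^5/2\ge z^4$.

**Lemma B.1.**

(a) *If $y_t\le m_t+b-h$ with $h\ge0$, then $p_t\ge\delta K(h)/(3z)$. If also $K(h)\ge z^4$, then $\ell_t\ge K(h)/z^4$.*

(b) *Every round has $\ell_t\ge-3\kappa$.*

(c) *If $y_t\ge m_t+b+\eta$, then $\ell_t\ge32\kappa$.*

(d) *The sum of $\ell_t$ over the fillers is at least $-1$.*

*Proof.* (a) For $u\ge0$, Mills' inequality gives $\bar\Phi(u)\ge e^{-u^2/2}/(\sqrt{2\pi}(1+u))$. Hence $\bar\Phi(u)\ge\Psi(u)/(3z)$ for all $u\le z$. Together with (6), this proves the first claim. For the second, once $bz\ge144$,
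$$\ell_t\ge-1+\frac b{16z^2}\Big(\frac{K(h)}{3z}-1\Big)\ge\frac{K(h)}{z^4}.$$

(b) If $\gamma v_t\le-\kappa$, then $\ell_t\ge1$ by (a). Otherwise $\rho_t\ge-2\kappa$, and $\sigma/\lambda\le\kappa$.

(c) Since $\eta\le1$, monotonicity gives $\rho_t\ge\eta/12\ge33\kappa$. Subtract $\sigma/\lambda\le\kappa$.

(d) Drop the index $t$. As in (b), we may assume $\gamma v>-\kappa$. Put $\omega=\lambda v$, $\psi=\Psi(z+v)/\delta$ and $\epsilon=\gamma/(m_0+b)\le1/z$. By (6),
$$\frac{\lambda\ell}\sigma\ge\frac\omega{1+\epsilon v}+\frac\psi{1+\delta\psi}-1.$$

- If $\omega\ge2$, the first term is at least 1 by monotonicity, so $\ell\ge0$.

- If $\omega\le-2$, then $|v|\le5(\log z)/z$ is small. The first term is at least $-1.1|\omega|$. The second is at least $\psi/2\ge0.45e^{|\omega|}$, by (1). Since $0.45e^x\ge1+1.1x$ for $x\ge2$, again $\ell\ge0$.

- If $|\omega|\le2$, the first term is at least $\omega-2\omega^2/z^2$. By (1) and $e^{-\omega}\ge(1-\omega/2)^2$,
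$$1-\omega+\omega^2/4-4\omega^2/z^2\le\psi\le e^2.$$
The second term is at least $\psi-\delta\psi^2\ge\psi-55\delta$. Hence $\lambda\ell/\sigma\ge\omega^2(1/4-6/z^2)-55\delta\ge-55\delta$.

The fillers therefore contribute at least $-110\delta_0\gamma/z\ge-1$. □

We use the lemma in the following form. Suppose that a random variable $G\in[0,1]$ satisfies
$$\mathbb EG\ge1/4\qquad\text{and}\qquad\sum_{t\le n}\ell_t\ge32\kappa nG-3\kappa n.\tag{7}$$
Then $\mathbb P(G\ge1/8)\ge1/7$, and so by (d),
$$\mathbb P\Big(\sum_{t\le T}\ell_t\ge\kappa n-1\Big)\ge\frac17.\tag{8}$$
In every application of (8), the efficacy is a positive constant and the reward noise is zero.

### B.2 The cost of learning the efficacy

**Lemma B.2.** *Let $k\in[T]$ and $\Delta=1/(8\sqrt{\lceil T/k\rceil})$. If $\mathcal G_r$ realizes every pattern in $\{\pm\Delta\}^k$ on some $k$ contexts, then $\mathfrak R_T\ge\sqrt{kT}/1200$.*

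*Proof.* This is the standard hypercube argument. Fix $\mu_*$, cycle through the $k$ contexts, draw the pattern uniformly, and use independent Gaussian noises. By Pinsker's inequality, flipping one sign changes the law of the doses by at most $1/8$ in total variation.

A round costs $\Delta(a-\alpha_t)$ under the positive sign and $\Delta\alpha_t$ under the negative sign, where $a=a(\mu_*(X_t))\ge1/4$. Its expected cost is thus at least $\Delta/16$. Since $\mathcal R(T)\le\Delta T$, we get $\mathbb P(\mathcal R(T)\ge\Delta T/100)>0.05$. The same holds for some fixed pattern. □

### B.3 Proof of Theorem 6.1

The upper bound follows from Theorem 5.1 and the trivial bound $\mathfrak R_T\le T$. Lemma B.2 with $k=1$ gives the $\sqrt T$ term.

Let $h\ge0$, and let $n$ be an integer with
$$1\le n\le\min\{T,\ K(h)/z^4,\ D_\gamma(h+\eta)\}.$$
Take witnesses $g,f_i,x_i$ at height $h+\eta$ from Definition 4.2. Present $x_1,\dots,x_n$ as probes, repeat $x_1$ as the filler, and let $\theta_*\equiv1$. Fix an algorithm and define
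$$A_i=\{y_i\ge g(x_i)+b+\eta\}.$$

*Case 1: $\mathbb P_g(A_i)\ge1/4$ for all $i$.* Take $\mu_*=g$, and let $G$ be the fraction of the events $A_i$ that occur. Parts (b) and (c) of Lemma B.1 give (7).

*Case 2: $\mathbb P_g(A_i)<1/4$ for some $i$.* The dose $\alpha_i$ is a function of the learner's random seed and of $(\mu_*(x_j)+\xi_j^c)_{j<i}$. The laws of this vector under $g$ and $f_i$ have relative entropy at most $1/2$, hence total variation at most $1/2$. So $\mathbb P_{f_i}(A_i^c)\ge1/4$.

Take $\mu_*=f_i$ and $G=\mathbb 1_{A_i^c}$. On $A_i^c$ we have $y_i<m_i+b-h$, so part (a) gives $\ell_i\ge n\ge32\kappa n$. Together with (b), this gives (7).

In either case (8) holds. Since $1/7>0.05$, we obtain $\mathfrak R_T\ge\kappa n-1$.

It remains to choose $h$. We may assume $\Pi>\sqrt T$. Since $e^{\lambda\eta/\gamma}\le z^C$ for an absolute constant $C$, (2) and (3) give $K(\eta)<\Pi/2\le K(1/2)$. By continuity there is $h\ge0$ with $K(h+\eta)=\Pi/2$. The definition of $\Pi$ gives $D_\gamma(h+\eta)\ge\Pi/2$, and (2) gives $K(h)\ge z^{-C}\Pi/2$. We can therefore take $n=\tilde\Omega(\min\{T,\Pi\})$. □

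### B.4 Proof of Corollary 6.2

**Part 1.** By (4), $D_\gamma(h)=\infty$ for $h<h_*$, so $\Pi\ge K(h_*)$. For each fixed $h>h_*$, $\gamma\le1$ gives $\Pi\le K(h)+D_1(h)$, and $D_1(h)$ is a finite constant. Hence $\Pi=T^{\phi(h_*/b)+o(1)}$. Apply Theorem 6.1.

For the other two parts, use the construction of B.3 with $n=T$. Case 1 did not use the condition $n\le K(h)/z^4$, so (8) holds whenever Case 2 is excluded.

**Part 2.** Take $h=\eta$. Witnesses exist because $2\eta<h_*$ for large $T$. In Case 2, Lemma B.1(a) would give $p_i\ge\delta K(\eta)/(3z)>\delta$ with probability at least $1/4$, a contradiction. So (8) holds, and $\mathcal R(T)\ge\kappa T-1$ with probability at least $1/7-0.05>0.09$.

**Part 3.** Take $h=b$. Witnesses exist because $b+\eta<h_*$ for large $T$. In Case 2, the event $A_i^c$ implies $y_i<m_i$ and so $p_i\ge1/2$. A toxic event would then have probability at least $1/8$, a contradiction. So (8) holds.

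The process $\mathbb 1\{\text{no toxic event up to }t\}\exp(\sum_{s\le t}p_s)$ is a supermartingale, because $(1-p)e^p\le1$. Therefore $\mathbb P(\sum_tp_t>4)\le0.02+e^{-4}<0.05$. With probability at least $0.09$,
$$\mathcal R(T)\ge\kappa T-1-\frac{2\gamma}z\cdot\frac4\delta=\frac{\gamma T}z\Big(5\log z-\frac8{\delta_0}\Big)-1=\tilde\Omega(T).\qquad\square$$

### B.5 Proof of Theorem 6.3

The upper bound follows from Theorem 5.1 and (3). For the lower bound, let $\mathcal G_r$ consist of the constant 1 and the $2^k$ patterns of Lemma B.2. This gives the term $\sqrt{kT}$.

Let $n_0=\lfloor\min\{T/k,\ K(B-\eta)/z^4\}\rfloor$, which is at least 1 for large $T$. Present $n=kn_0$ distinct probes in $k$ blocks of length $n_0$, followed by a separate filler context. Let $\mathcal G_c$ consist of the functions $1/2+B\mathbb 1_S$, where $S$ contains at most one probe from each block. Take $\theta_*\equiv1$, and put $A_i=\{y_i\ge1/2+b+\eta\}$.

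Choose $S$ one block at a time. Given the earlier choices, compute probabilities as if block $j$ contained no element of $S$.

- If $\mathbb P(A_i)\ge1/4$ throughout the block, add nothing to $S$. Let $G_j$ be the fraction of these events that occur.
- Otherwise add to $S$ a probe $i$ with $\mathbb P(A_i)<1/4$. This does not change the law of $\alpha_i$. Let $G_j=\mathbb 1_{A_i^c}$.

Later choices do not affect the law of $G_j$, so $\mathbb EG_j\ge1/4$. By Lemma B.1 with $h=B-\eta$, block $j$ contributes at least $32\kappa n_0G_j-3\kappa n_0$. The average of the $G_j$ thus satisfies (7). By (8) and (2),
$$\mathfrak R_T\ge\kappa kn_0-1=\tilde\Omega(\min\{T,kK(B)\}).\qquad\square$$

### B.6 Proof of Theorem 7.1

The upper bound was shown in Section 7. For $T\ge d^2$, Lemma B.2 applied to the coordinate vectors gives $\Omega(\sqrt{dT})$. It therefore suffices to prove
$$\mathfrak R_T\ge(\kappa n-1)/\sqrt2,\qquad\text{where }k=d-1,\quad n=\min\{T,\lfloor\gamma^2k^2\rfloor\}.$$

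Draw $V$ uniformly from $\{\pm1\}^k$, and set
$$\mu_*=\sqrt2\,(0.6,\ 0.1V/\sqrt k),\qquad\theta_*=(1,0,\dots,0),\qquad x(S)=(1,\ S/\sqrt k)/\sqrt2.$$
The context $x(S)$ has efficacy $1/\sqrt2$ and mean toxicity $0.6+0.1\langle S,V\rangle/k$. The probes use independent uniform $S_t\in\{\pm1\}^k$, and the fillers use $x(0)$. Fix an algorithm that is pooled safe with probability at least $0.95$ in every environment.

Fix $i\le n$ and let $W=(S_t,m_t+\xi^c_t)_{t<i}$. Comparing each observation with $N(0.6,\gamma^2)$ bounds the mutual information:
$$I(V;W)\le n\cdot\frac{0.01}{2k\gamma^2}\le\frac k{200}.$$

Marton's (1986) inequality states that any law $Q$ on $\{\pm1\}^k$ can be coupled with the uniform law $U$ so that the expected Hamming distance is at most $\sqrt{k\,\mathrm{KL}(Q\|U)/2}$. Apply it to the posterior of $V$ given $W$, and use Jensen's inequality. This gives a vector $S'$ that is uniform, is independent of $W$, and has expected Hamming distance at most $k/20$ from $V$.

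Consider the environment that presents $x(S')$ in round $i$. It is admissible, because $S'$ can be sampled given $V$ and the past. The pair $(W,S')$ has the same law as $(W,S_i)$ and is independent of the learner's seed. Hence $y_i$ has the same law in both environments.

In the new environment, Markov's inequality shows that the Hamming distance is at most $k/4$ with probability at least $4/5$. On that event $m_i\ge0.65$. If also $y_i<0.65$, then $p_i\ge1/2>\delta T$, and the run is not pooled safe. Therefore
$$\mathbb P(y_i<0.65)\le1/5+0.05=1/4.$$

In the original environment, $m_i\le0.6$ with probability at least $1/2$, by symmetry. So with probability at least $1/4$,
$$y_i\ge m_i+0.05\ge m_i+b+\eta.$$
Let $G$ be the fraction of probes satisfying this inequality. Lemma B.1 gives (7), so (8) holds on average over $V$, and hence for some fixed $V$. Since $\mathcal R(T)=\sum_t\rho_t/\sqrt2$, the claim follows. □
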